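# Gradient or Arbitrary: The Search Dynamics of DARTS and RARTS-Type Methods on One Mixed Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed architecture search (RARTS) of Xue, Qi and Xin has a convergence theorem, while the convergence of differentiable architecture search (DARTS) was left open. We determine how far such a theorem can extend on one mixed edge with at least three affine operations, squared loss, and weight decay. Gradients are exact, learning rates are constant, and the architecture learns slowly relative to the weights. Second-order DARTS, and DARTS with any finite positive number of unrolled steps, can approximate every smooth flow on a ball of architecture parameters. This holds even when the training and validation sets are identical and the training problem has condition number arbitrarily close to one. In particular, the selected operation can change forever. We also classify first-order data and network splitting schemes with any number of linearly coupled networks and nonzero total loss weight. Either the scheme has a Lagrangian of the RARTS form and converges, or it approximates every flow on data splits that are arbitrarily close to each other. First-order DARTS and MiLeNAS fall in the second class. A model with three samples and three weights already makes second-order DARTS cycle.

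## I. Introduction

Neural architecture search selects the operations of a network from data. DARTS [1] mixes the candidate operations with softmax weights and alternates two gradient steps. The network weights descend the training loss, and the architecture parameters descend an approximation of the validation loss after training. First-order DARTS ignores the response of the weights to the architecture. Second-order DARTS estimates this response by unrolling one training step.

Xue, Qi and Xin [2] pointed out that no convergence theory was available for DARTS. They proposed RARTS, in which two coupled networks are trained on two data splits, and proved subsequential convergence from the descent of a relaxed Lagrangian. They also showed on a quadratic model that first-order DARTS and MiLeNAS [3] have a spurious equilibrium.

Two questions remain. Does DARTS at least converge to some architecture, perhaps a wrong one? And is the Lagrangian of RARTS needed for convergence, or would other ways of splitting data and networks do as well?

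Our *main contribution* is an answer to both questions on one mixed edge of at least three affine operations, with squared loss and weight decay. We use exact gradients and constant learning rates, with a slow architecture step.

- **Unrolling.** Let the training and validation sets be identical. DARTS with $K$ unrolled steps converges on all data exactly when $K=0$ or $K=\infty$. For every other $K$, suitable data make it approximate any prescribed flow on a ball. Nonconvergence persists with high probability when the two sets are halves of a large independent sample.
- **Splitting.** Among first-order splitting schemes with linear coupling and nonzero total loss weight, those that converge on all data are exactly those with a Lagrangian of the RARTS form. Each of the others approximates any prescribed flow, under an arbitrarily small discrepancy between the splits.
- **A small example.** Three explicit samples give an attracting cycle for second-order DARTS, while RARTS converges on the same data.

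These are worst-case results, and the paper contains no experiments.

## II. Related work

### A. Differentiable search and approximate hypergradients

The negative results closest to ours concern bias. Shaban et al. [4] bound the error of truncated back-propagation and show that it may miss the stationary points of the bilevel problem. Ji et al. [5] prove a nonvanishing error for iterative differentiation without an inner loop. Jiang et al. [6] do so for a penalty method that omits the lower-level value function. Kwon et al. [7] retain that function by using two networks with weights of opposite signs.

Like the quadratic model in [2], these bias results are compatible with convergence to a wrong point. We know of no earlier universality theorem for DARTS and no earlier classification of splitting schemes.

### B. Cycling and universal dynamics

Gradient methods with several losses can fail to converge [8], [9], and composing gradient steps can produce fields that are not gradients [10]. Theorems stating that a structured model permits arbitrary behavior go back to Sonnenschein, Mantel and Debreu in economics (see [11]) and to Smale in ecology [12]. A version for learning in games appears in [13].

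If the losses may be chosen freely, such a statement for DARTS is immediate. With training loss $\frac12|w-\alpha|^2$ and validation loss $\langle V(w),w-\alpha\rangle$, first-order DARTS follows $V$. The difficulty here is that both losses come from the same network and from the same, or nearly the same, data.

Our density proofs borrow the Hahn–Banach approach of Cybenko [14] and the extraction of Taylor coefficients used by Leshno et al. [15]. Samples cannot be subtracted from a data set, so we need density of a cone rather than of a linear span.

## III. Methodology

We first define the model and the algorithms, and reduce each iteration to a vector field. We then determine which fields can occur.

### A. The mixed edge and the data

The edge has $m$ operations with weights $p=\mathrm{Softmax}(\alpha)$, where
$$\alpha\in\mathcal A=\Big\{\alpha\in\mathbb R^m:\sum_l\alpha_l=0\Big\}.$$
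Gradients of functions of $p$ lie in $\mathcal A$. A gradient without a subscript is taken in $\alpha$.

A sample consists of a label $y$ and, for each operation $l$, a frozen output $z_l\in\mathbb R$ and a feature vector $u_l\in\mathbb R^d$. Operation $l$ has its own weights $w_{[l]}$ and returns $z_l+\langle u_l,w_{[l]}\rangle$, as a linear residual block does. A data set $D$ is a finite list of samples with probabilities. For a weight decay $\gamma>0$, put
$$
\ell_D(w,\alpha)=\frac12\,\mathbb E_D\Big(\sum_l p_l\big(z_l+\langle u_l,w_{[l]}\rangle\big)-y\Big)^2,\qquad L_D=\ell_D+\frac\gamma2|w|^2 .
$$
The architecture parameters have weight decay $\nu\ge0$.

We call $D$ *$\delta$-conditioned* if $\gamma I\preceq\nabla_w^2L_D\preceq(1+\delta)\gamma I$ for all $\alpha$. Several data sets are *$\delta$-close* if they use a common list of $N$ samples and all their probabilities lie in $[(1-\delta)/N,(1+\delta)/N]$.

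### B. Search algorithms

**Unrolled DARTS.** Fix $0<\xi<1/\gamma$ and let $U_\alpha(w)=w-\xi\nabla_wL_{D_{\rm tr}}(w,\alpha)$. DARTS with $K$ unrolled steps is
$$
\begin{aligned}
w^{t+1}&=w^t-\eta_w\nabla_wL_{D_{\rm tr}}(w^t,\alpha^t),\\
\alpha^{t+1}&=\alpha^t-\eta_\alpha\Big(\nabla\big[\ell_{D_{\rm val}}(U_\alpha^K(w^{t+1}),\alpha)\big]_{\alpha=\alpha^t}+\nu\alpha^t\Big).
\end{aligned}\tag{1}
$$
The cases $K=0$ and $K=1$ are first-order and second-order DARTS. For $K=\infty$, we replace $U_\alpha^K(w)$ by the exact training minimizer. As usual, the validation loss does not contain the decay of $w$.

**Splitting schemes.** There are $k$ data splits $D_i$ and $k$ networks $w_i$. A scheme is specified by couplings $\beta_{ij}\ge0$, $i\ne j$, and a real $k\times k$ matrix $M$. It updates $w_1,\dots,w_k,\alpha$ in turn, always using the newest values:
$$
\begin{aligned}
w_i&\leftarrow w_i-\eta_i\Big(\nabla_wL_{D_i}(w_i,\alpha)+\sum_{j\ne i}\beta_{ij}(w_i-w_j)\Big),\\
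\alpha&\leftarrow\alpha-\eta_\alpha\Big(\sum_{i,j}M_{ij}\nabla L_{D_i}(w_j,\alpha)+\nu\alpha\Big).
\end{aligned}\tag{2}
$$
With $D_1=D_{\rm tr}$ and $D_2=D_{\rm val}$, the methods compared in [2] are as follows.

| Method | Nonzero entries of $M$ | $(\beta_{12},\beta_{21})$ |
|---|---|---|
| First-order DARTS | $M_{21}=1$ | $(0,0)$ |
| MiLeNAS | $M_{11}=1,\ M_{21}=\lambda$ | $(0,0)$ |
| RARTS | $M_{11}=\lambda,\ M_{22}=1$ | $(\beta/\lambda,\beta)$ |

We call a scheme *balanced* if $M=\mathrm{diag}(\pi_1,\dots,\pi_k)$ and $\pi_i\beta_{ij}=\pi_j\beta_{ji}$ for all $i\neq j$. A balanced scheme has the relaxed Lagrangian
$$
\mathcal L=\sum_i\pi_iL_{D_i}(w_i,\alpha)+\frac12\sum_{i<j}\pi_i\beta_{ij}|w_i-w_j|^2+\frac\nu2|\alpha|^2. \tag{3}
$$
RARTS is balanced. Negative $\pi_i$, as in [7], are allowed.

**The search field.** Let $W$ collect all network weights, with norm $\|W\|=\max_i|w_i|$. For (2), put $\eta_w=\min_i\eta_i$. Let $\bar H$ be the supremum over $\alpha$ of the norms of the Hessians in the weight updates. A run is *$\theta$-slow* if its learning rates are positive constants, every weight rate is at most $(\bar H+\max_i\sum_j\beta_{ij})^{-1}$, and $\eta_\alpha\le\theta\eta_w$. For (1), read $\beta_{ij}=0$.

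For fixed $\alpha$, one sweep over the weights is an affine contraction with factor $1-\gamma\eta_w$. Indeed, the update of $w_i$ multiplies $w_i$ by a matrix of norm at most $1-\eta_i(\gamma+\sum_j\beta_{ij})$, and multiplies each other $w_j$ by $\eta_i\beta_{ij}$.

The fixed point $W^*(\alpha)$ does not depend on the rates. It is a rational function of $p$ with no poles on the closed simplex. The *search field* $G(\alpha)$ is the architecture increment at $W=W^*(\alpha)$, divided by $\eta_\alpha$. We write
$$G=-\omega-\nu\alpha ,$$
so that $\omega$ is the part contributed by the data.

A method is *universal* over a class of data if the resulting fields $G$ are dense in $C^r(\Omega,\mathcal A)$, for every closed ball $\Omega\subset\mathcal A$ and every integer $r\ge0$. The number of samples and the feature dimension $d$ are unrestricted.

### C. Convergence analysis

We say that a method *converges* on given data if, for every bounded set of initial values, there is $\theta>0$ such that all $\theta$-slow runs from that set converge.

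We say that it *circles a closed curve $\Gamma$ within $\varepsilon$* if $\Gamma$ has a neighborhood with the following property. For every bounded set of initial weights there is $\theta>0$ such that each $\theta$-slow run from these weights, with $\alpha^0$ in the neighborhood, stays within $\varepsilon$ of $\Gamma$ and comes within $\varepsilon$ of every point of $\Gamma$ infinitely often. Such runs do not converge if $2\varepsilon<\operatorname{diam}\Gamma$.

The following lemma uses standard two-timescale and Łojasiewicz arguments; see [16] for the latter.

**Lemma 1.** *Consider either (1) or (2).*

*(a) Suppose $\nu>0$ and $G=-\nabla\Psi$, where $\Psi=\psi(p)+\frac\nu2|\alpha|^2$ and $\psi$ is analytic near the closed simplex. Then the method converges.*

*(b) Let a smooth field $V$ have an asymptotically stable periodic orbit $\Gamma$ in the interior of a ball $\Omega$, and let $\varepsilon>0$. There is $\varepsilon_1>0$, independent of the data, such that the method circles $\Gamma$ within $\varepsilon$ whenever $\sup_\Omega|G-V|<\varepsilon_1$.*

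*Proof.* Let $e_t=\|W^{t+1}-W^*(\alpha^t)\|$. On a bounded set of initial values, $e_0$ is bounded independently of the rates. The softmax has bounded derivatives. Hence for each $\bar e$ there is $C$ such that $e_t\le\bar e$ implies
$$
|\alpha^{t+1}-\alpha^t-\eta_\alpha G(\alpha^t)|\le C\eta_\alpha e_t,\qquad
e_{t+1}\le(1-\gamma\eta_w)e_t+C|\alpha^{t+1}-\alpha^t|. \tag{4}
$$

(a) The function $\Psi$ is coercive and has a Lipschitz gradient. Put $g_t=|\nabla\Psi(\alpha^t)|$ and $Z_t=\Psi(\alpha^t)+e_t^2$. Choose $\bar e^{\,2}\ge\sup Z_0-\inf\Psi$, so that (4) holds whenever $Z_t\le Z_0$. For small $\theta$, it gives
$$
\begin{aligned}
\Psi(\alpha^{t+1})&\le\Psi(\alpha^t)-\tfrac12\eta_\alpha g_t^2+\tfrac12\eta_\alpha C^2e_t^2,\\
e_{t+1}^2&\le(1-\gamma\eta_w)e_t^2+\frac{2C^2\eta_\alpha^2}{\gamma\eta_w}\,(g_t^2+C^2e_t^2).
\end{aligned}
$$
After decreasing $\theta$, induction yields $Z_{t+1}\le Z_t-\frac14\eta_\alpha(g_t^2+e_t^2)$ for all $t$. The run is therefore bounded, $Z_t\downarrow Z_\infty$, and $g_t,e_t\to0$.

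The cluster set of $\alpha^t$ is compact, and $\Psi=Z_\infty$ on it. Near this set, the Łojasiewicz inequality gives $|\Psi-Z_\infty|^\vartheta\le C'|\nabla\Psi|$ for some $\vartheta\in[\frac12,1)$. Thus $(Z_t-Z_\infty)^\vartheta\le C''(g_t+e_t)$ for large $t$. By concavity,
$$
(Z_t-Z_\infty)^{1-\vartheta}-(Z_{t+1}-Z_\infty)^{1-\vartheta}\ge c\,(g_t+e_t)
$$
for some $c>0$. So $\sum_t(g_t+e_t)<\infty$, and the run converges by (4).

(b) We may assume that the $\varepsilon$-neighborhood of $\Gamma$ lies in $\Omega$. There are $\varrho\in(0,\varepsilon)$ and $T>0$ such that every trajectory of $V$ starting within $\varrho$ of $\Gamma$

- stays within $\varepsilon/2$ of $\Gamma$,
- passes within $\varepsilon/2$ of every point of $\Gamma$ by time $T$, and
- is within $\varrho/2$ of $\Gamma$ from time $T$ on.

Take $\bar e=1+\sup e_0$ and $\theta$ small. While the iterates stay in $\Omega$, (4) gives inductively $e_t\le(1-\gamma\eta_w)^te_0+O(\theta)\le\bar e$. Over any $\lceil T/\eta_\alpha\rceil$ consecutive steps, we therefore have $\sum\eta_\alpha e_t=O(\theta)$.

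These steps form an Euler scheme for $V$ with total perturbation at most $(T+1)\varepsilon_1+O(\theta)$. Choose $\varepsilon_1$ small in terms of $V$, $T$ and $\varrho$, and then choose $\theta$ small. By Gronwall's inequality, the linearly interpolated iterates stay within $\varrho/2$ of the trajectory with the same starting point. Thus a window that starts within $\varrho$ of $\Gamma$ stays within $\varepsilon$ of it and ends within $\varrho$ of it. For small $\theta$, its iterates also come within $\varepsilon$ of every point of $\Gamma$. Induction over the windows completes the proof. ∎

### D. Assembling data sets

For the remaining proofs we set $\gamma=1$. This amounts to rescaling $w$ by $\sqrt\gamma$, the features by $1/\sqrt\gamma$, $\xi$ by $\gamma$, and $\beta_{ij}$ by $1/\gamma$. In particular, $0<\xi<1$.

A *one-sample block* has $d=1$, $u_l=\sqrt{\kappa_l}$, $z_l=-b_l$ and $y=0$. Its loss is
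$$
\ell=\tfrac12(\langle a,w\rangle-B)^2,\qquad a=(\sqrt{\kappa_l}\,p_l)_l,\qquad B=\sum_lb_lp_l .
$$
Put $S=|a|^2=\sum_l\kappa_lp_l^2$, and call $S$ *admissible* if all $\kappa_l\in(0,\delta)$. The training Hessian is $I+aa^\top$, so the block is then $\delta$-conditioned. The linear form $B$ is arbitrary. The choice $B=\sum_lp_l=1$ will be important.

Given $J$ blocks, assign each its own feature coordinate and total probability $1/J$. Multiply all features, frozen outputs and labels by $\sqrt J$. The resulting loss is the sum of the block losses in disjoint weights. Hence the fields $\omega$ add, and $\delta$-conditioning is preserved. Multiplying the frozen outputs and labels of a block by $c$ multiplies its field by $c^2$.

The fields obtained in this way form a convex cone in $\mathcal X=C^r(\Omega,\mathcal A)$. By the Hahn–Banach theorem, universality follows if every $\mu\in\mathcal X^*$ that is nonnegative on all block fields is zero.

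**Lemma 2.** *Let $\mu\in\mathcal X^*$.*

*(a) If $\mu(\nabla (S^n))=0$ for all admissible $S$ and all $n\ge1$, then $\mu(\nabla\phi)=0$ for every smooth $\phi$.*

*(b) Fix $\sigma\in\{1,2\}$. If $\mu(S^n\nabla (p_l^\sigma))=0$ for all $l$, all admissible $S$, and all $n$ in an infinite arithmetic progression, then $\mu=0$.*

*Proof.* Put $s_l=p_l^2$. By comparing coefficients in $\kappa$, we may replace $S^n$ by any monomial of degree $n$ in $s$. For the progression $n_0,n_0+q,\dots$, the span of these monomials contains $s_1^{n_0}P(s_1^q,\dots,s_m^q)$ for every polynomial $P$.

These functions are dense in $C^{r+1}(\Omega)$. To see this, put $x_l=s_l^q$. Then
$$\alpha_l=\frac1{2q}\Big(\log x_l-\frac1m\sum_{l'}\log x_{l'}\Big).$$
For smooth $\phi$ on $\mathcal A$, the quotient $\phi/s_1^{n_0}$ is thus a smooth function of $x$ on the positive orthant. On a compact box it can be approximated by polynomials together with $r+1$ derivatives.

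This proves (a). In (b), it shows that $\mu(\phi\nabla p_l)=0$ for every $\phi\in C^r(\Omega)$. Every $V\in\mathcal X$ satisfies $V=\sum_l(V_l/p_l)\nabla p_l$, so $\mu=0$. ∎

### E. Unrolled DARTS on identical data

**Theorem 1.** *Fix $m\ge2$, $\gamma,\delta>0$, $\nu\ge0$ and $0<\xi<1/\gamma$. Consider (1) with $D_{\rm tr}=D_{\rm val}$. If $K=0$ or $K=\infty$, the search field is a gradient on all data, and the method converges when $\nu>0$. If $1\le K<\infty$, the method is universal over $\delta$-conditioned data.*

*Proof.* Let $w^*(\alpha)$ be the training minimizer. For $K=0$ we have $\omega=\nabla[L_D(w^*(\alpha),\alpha)]$, and for $K=\infty$ we have $\omega=\nabla[\ell_D(w^*(\alpha),\alpha)]$. Lemma 1(a) gives the first assertion. Now let $K$ be finite. Steps 1–3 below also hold for $K=0$.

*Step 1: the field of one block.* Put $H=I+aa^\top$ and $\rho=1/(1+S)$. Then
$$
w^*=\rho Ba,\qquad \ell(w^*,\alpha)=\tfrac12\rho^2B^2,\qquad |w^*|^2=S\rho^2B^2,\qquad\nabla_w\ell(w^*,\alpha)=-w^* .
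$$
Differentiating the optimality condition gives $\nabla^2_{w\alpha}L=-H\,\partial_\alpha w^*$. By induction on $K$, the derivative of $U_\alpha^K(w)$ in $\alpha$, evaluated at $w=w^*$, is $(I-(I-\xi H)^K)\,\partial_\alpha w^*$. Since $Hw^*=(1+S)w^*$, we obtain
$$
2\omega=\nabla(\rho^2B^2)+(1-\xi-\xi S)^K\,\nabla(S\rho^2B^2)=f\,\nabla(B^2)+B^2\,\nabla h. \tag{5}
$$
Here $f$ and $h$ depend only on $x=-S$. With $E(x)=(1-\xi+\xi x)^K$, they are given by
$$
f=\frac{1-xE}{(1-x)^2},\qquad \frac{dh}{dx}=\frac{2-(1+x)E}{(1-x)^3},\qquad h(0)=0 .
$$
Differentiating $f$ shows that
$$
\frac{d}{dx}(h-f)=\frac{xE'(x)}{(1-x)^2}. \tag{6}
$$

*Step 2: signs of the coefficients.* Write $f=\sum f_nx^n$ and $h=\sum h_nx^n$. If $P$ is a probability generating function with $P(0)<1$, the coefficients of $(1-P)/(1-x)$ are tail probabilities, and the first is positive. A further division by $1-x$ makes every coefficient positive.

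Both $xE$ and $(1+x)E/2$ are such generating functions. Therefore
$$f_n>0\quad(n\ge0),\qquad h_n>0\quad(n\ge1).$$
If $K\ge1$, then $E'$ has nonnegative coefficients and $E'(0)>0$. By (6), $h_n>f_n$ for all $n\ge2$.

*Step 3: a nonnegative functional annihilates each Taylor term.* For a quadratic form $Q$ in $p$, define
$$\omega_n(S,Q)=f_nS^n\nabla Q+h_nQ\,\nabla (S^n).$$
Let $\mu$ be nonnegative on all block fields with admissible $S$. Replacing $S$ by $\tau S$ in (5), we find
$$
\sum_{n\ge0}(-\tau)^n\mu\big(\omega_n(S,B^2)\big)\ge0 \tag{7}
$$
for all small $\tau>0$. The expansion is valid in $\mathcal X$ because $C^{r+1}(\Omega)$ is a Banach algebra.

Fix $S$. We prove by induction on $n\geq0$ that
$$
\mu\big(\omega_n(S,B^2)\big)=0\ \text{ for all }B,\qquad \mu\big(\nabla (S^{n+1})\big)=0. \tag{8}
$$
Assume (8) for all smaller indices. Dividing (7) by $\tau^n$ and letting $\tau\to0$ shows that
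$$q(B)=(-1)^n\mu\big(\omega_n(S,B^2)\big)$$
is a positive semidefinite quadratic form in the coefficients of $B$.

Next take $B=1$ in (7). Its term of index $j$ is $(-\tau)^jh_j\,\mu(\nabla (S^j))$, which vanishes for $j\le n$. Since $h_{n+1}>0$, we get
$$(-1)^{n+1}\mu\big(\nabla (S^{n+1})\big)\ge0 .$$
On the other hand, $S=\sum_l\kappa_lp_l^2$, so
$$
\sum_l\kappa_l\,q(p_l)=(-1)^n\mu\big(\omega_n(S,S)\big)=\frac{f_n+nh_n}{n+1}\,(-1)^n\mu\big(\nabla (S^{n+1})\big)\le0 .
$$
Every term on the left is nonnegative, so both sides vanish. A positive semidefinite form with zero diagonal is zero. This proves (8). By Lemma 2(a), $\mu$ annihilates all gradients of smooth functions.

*Step 4: the functional is zero.* Let $K\ge1$. We have
$$
\omega_n(S,p_l^2)=(f_n-h_n)\,S^n\nabla (p_l^2)+h_n\nabla(S^np_l^2).
$$
Steps 2 and 3 give $\mu(S^n\nabla (p_l^2))=0$ for all $n\ge2$. Lemma 2(b) yields $\mu=0$. ∎

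### F. Classification of splitting schemes

**Theorem 2.** *Fix $m\ge2$, $\gamma,\delta>0$, $\nu\ge0$, and a scheme (2) with $\sum_{i,j}M_{ij}\ne0$. If the scheme is balanced, its search field is a gradient on all data, and it converges when $\nu>0$. Otherwise it is universal over splits that are $\delta$-conditioned and $\delta$-close.*

*Proof.* For a balanced scheme, $W^*(\alpha)$ is a critical point of (3) in $W$. Hence $G=-\nabla[\mathcal L(W^*(\alpha),\alpha)]$, and Lemma 1(a) applies.

Suppose the scheme is not balanced. We may take $\delta<1$ and rational. All blocks below have $2k$ samples and $\delta$-close splits, and the assembly of Section III-D preserves $\delta$-closeness. Let $\mu$ be nonnegative on their fields.

*Step 1: gradients.* Let every split be the same one-sample block, repeated $2k$ times. All networks then equal $w^*$ at equilibrium, and the field is $\sum_{i,j}M_{ij}$ times the field of Theorem 1 for $K=0$. Step 3 of that proof, applied to $\mu$ or $-\mu$, shows that $\mu$ annihilates all gradients. We write $\equiv$ for equality up to a gradient.

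*Step 2: nearly identical splits.* Choose linear forms $\mathbf b=(B_1,\dots,B_k)^\top$. Take $2k$ samples with common features $\sqrt{\kappa_l}$ and with forms $\pm(k/\delta)B_i$, $1\le i\le k$. Split $i$ gives probabilities $(1\pm\delta)/(2k)$ to its own pair and $1/(2k)$ to every other sample. Its mean form is $B_i$. Its loss $\ell_{D_i}$ is therefore $\frac12(\langle a,w\rangle-B_i)^2$ plus a function of $p$ alone.

Define $A$ by $(A\mathbf x)_i=x_i+\sum_{j\ne i}\beta_{ij}(x_i-x_j)$, and put $R=(SI+A)^{-1}$. This inverse exists for $S\ge0$ by diagonal dominance. The equilibrium weights are $w_j=(R\mathbf b)_j\,a$, and
$$
\nabla L_{D_i}(w_j,\alpha)\equiv\big(S(R\mathbf b)_j-B_i\big)\big(\tfrac12(R\mathbf b)_j\nabla S-\nabla B_i\big).
$$
Let $\Pi$ be the diagonal matrix of column sums of $M$. Summing with weights $M_{ij}$ gives
$$
\omega\equiv\tfrac12\,\mathbf b^\top\big(SR^\top\Pi R-MR\big)\mathbf b\;\nabla S-S\sum_i(MR\mathbf b)_i\nabla B_i . \tag{9}
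$$

Take $\mathbf b=\mathbf c+\tau p_l\mathbf v$, with $\mathbf c,\mathbf v\in\mathbb R^k$ and $\tau\in\mathbb R$. This is allowed because constants are linear forms on the simplex. The right side of (9) is quadratic in $\tau$. Its constant term is a function of $S$ times $\nabla S$, so it is a gradient. Since $\mu(\omega)\ge0$ for both signs of $\tau$, the functional $\mu$ annihilates the linear term $F_1\nabla p_l+F_2\,p_l\nabla S$, where
$$
F_1=-S\,\mathbf v^\top MR\,\mathbf c,\qquad F_2=\mathbf v^\top\big(SR^\top\Pi R-\tfrac12MR-\tfrac12R^\top M^\top\big)\mathbf c .
$$
Subtracting the gradient of $p_l\int_0^SF_2$, we obtain
$$
\mu\big(F(S)\nabla p_l\big)=0,\qquad F=F_1-\int_0^SF_2 . \tag{10}
$$
As $dR/dS=-R^2$, we have $F'=\mathbf v^\top C(S)\,\mathbf c$ with
$$
C(S)=S\,(MR^2-R^\top\Pi R)-\tfrac12(MR-R^\top M^\top).
$$

*Step 3: $C$ is not identically zero.* Direct expansion gives
$$
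\begin{aligned}
(SI+A^\top)\,C(S)\,(SI+A)^2={}&S^2\big[\tfrac12(M+M^\top)-\Pi\big]\\
&+S\big[\tfrac12A^\top M+(M^\top-\tfrac12M-\Pi)A\big]\\
&+\tfrac12\big[M^\top A-A^\top M\big]A .
\end{aligned}
$$
Suppose this polynomial vanishes. The first and last coefficients give $\Pi=\frac12(M+M^\top)$ and $A^\top M=M^\top A$. The middle coefficient then equals $(M^\top-M)A$, so $M=M^\top=\Pi$. Thus $M$ is diagonal and $\Pi A$ is symmetric. This says that the scheme is balanced, a contradiction.

*Step 4: the functional is zero.* Choose $\mathbf c$ and $\mathbf v$ so that $F'$ is not identically zero. It is a rational function that tends to zero at infinity. Its Taylor coefficients therefore eventually satisfy a linear recurrence, and infinitely many are nonzero.

By the Skolem–Mahler–Lech theorem [17], the zero set of a real linear recurrence is the union of a finite set and finitely many arithmetic progressions. Hence the Taylor coefficients of $F$ are nonzero along some infinite arithmetic progression.

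Replace $S$ by a small multiple of itself in (10) and compare coefficients. We get $\mu(S^n\nabla p_l)=0$ along this progression, for all $l$ and all admissible $S$. Lemma 2(b) gives $\mu=0$. ∎

For example, if the parameter $\lambda$ in the architecture step of RARTS is replaced by any other positive number while the weight steps are unchanged, the method becomes universal. Some discrepancy between the splits is necessary in Theorem 2, since identical splits make the search field of every scheme (2) a gradient.

**Corollary 1.** *Let $m\ge3$, let $\Gamma\subset\mathcal A$ be a smooth embedded closed curve, and let $\varepsilon,\delta>0$.*

*(a) Each method shown to be universal in Theorem 1 or 2 circles $\Gamma$ within $\varepsilon$ on some data of the class stated there.*

*(b) For each $1\le K<\infty$ there are a data set $D$ and constants $C,c>0$ with the following property. If $D_{\rm tr}$ and $D_{\rm val}$ are the two halves of $2N$ independent draws from $D$, then (1) circles $\Gamma$ within $\varepsilon$ with probability at least $1-Ce^{-cN}$.*

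*Proof.* Near $\Gamma$, let $P\alpha$ be the nearest point of $\Gamma$ and let $\mathbf t$ be the unit tangent. Put $V(\alpha)=\mathbf t(P\alpha)-(\alpha-P\alpha)$, and extend $V$ by a cutoff. Along nearby trajectories, the distance to $\Gamma$ decays exponentially. Universality supplies data with $\sup_\Omega|G-V|<\varepsilon_1$, and Lemma 1(b) gives (a).

For (b), take $D$ from (a). The field $G$ depends continuously on the two vectors of sample probabilities, uniformly on $\Omega$. The strict inequality thus persists when both empirical vectors are close enough to that of $D$. Hoeffding's inequality and a union bound over the samples of $D$ give the stated probability. ∎

We may choose $\Gamma$ through the usual initialization $\alpha=0$ and through points where each $p_l$ in turn exceeds $0.99$. For small $\varepsilon$, every operation then receives weight above $0.99$ infinitely often. The architecture returned depends on when the search is stopped.

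The small ratio $\eta_\alpha/\eta_w$ in these examples is a matter of scale. Multiplying labels, frozen outputs and weights by $c$, and $\nu$ by $c^2$, has the same effect as multiplying $\eta_\alpha$ by $c^2$. Starting from $W^0=0$, the examples can therefore accommodate any prescribed upper bound on this ratio, provided $\nu$ is zero or may be chosen small.

### G. A solvable model with three samples

The density proofs do not bound the size of the data. A small cycle, however, needs very little. Take $m=3$, one scalar weight per operation, and $\gamma=1$. Indices are read modulo 3.

Sample $l$ has label $\sqrt3$, feature $u_l=\sqrt{3\kappa}$ and frozen output $z_{l+1}=-\sqrt3\,\kappa$. Its other entries are zero. We use these three equally likely samples for both training and validation, so that
$$
\ell_D=\frac12\sum_{l=1}^3\big(\sqrt\kappa\,p_lw_{[l]}-1-\kappa p_{l+1}\big)^2 . \tag{11}
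$$

**Proposition 1.** *Fix $1\le K<\infty$ and $0<\xi<1$. For every sufficiently small $\kappa>0$ there is an open interval of positive $\nu$ for which the search field of (1) on (11) has an asymptotically stable periodic orbit. The iteration circles this orbit within every $\varepsilon>0$. On the same data, RARTS and first-order DARTS converge.*

*Proof.* The three samples involve different weights. Hence $\omega$ is the sum of three fields of the form (5), with $S_l=\kappa p_l^2$ and $B_l=1+\kappa p_{l+1}$. Since $\sum_l\nabla p_l=0$,
$$
G=\tfrac12h_1\kappa\,\nabla|p|^2-\nu\alpha+O(\kappa^2)
$$
in $C^3$ near the origin, where $h_1=2-(1-\xi)^K>0$. On $\mathcal A$,
$$
|p|^2=\frac13+\frac{|\alpha|^2}9+\frac19\sum_l\alpha_l^3-\frac{|\alpha|^4}{72}+O(|\alpha|^5).
$$

Identify $\mathcal A$ isometrically with $\mathbb C$. The field commutes with the cyclic shift, which is a rotation by $2\pi/3$. Therefore
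$$
G(\zeta)=(c_1-\nu)\zeta+c_2\bar\zeta^{\,2}+c_3|\zeta|^2\zeta+O(|\zeta|^4),
$$
where $c_1=h_1\kappa/9+O(\kappa^2)$ and $c_3=-h_1\kappa/36+O(\kappa^2)$.

The curl of $G$ at the origin is $2\operatorname{Im}c_1$. By symmetry, the three samples contribute equally to it. By (5) and (6), each contribution is a nonzero multiple of $\det(\nabla p_l,\nabla p_{l+1})\ne0$ when $\kappa$ is small. Thus $\operatorname{Im}c_1\ne0$.

The origin loses stability through a pair of nonreal eigenvalues as $\nu$ decreases through $\operatorname{Re}c_1>0$. There are no terms $\zeta^2$ or $\zeta\bar\zeta$, so the first Lyapunov coefficient has the sign of $\operatorname{Re}c_3$, which is negative [18, Sec. 3.5]. The Hopf bifurcation theorem gives an attracting periodic orbit for all $\nu$ slightly below $\operatorname{Re}c_1$. Lemma 1(b) with $V=G$ gives the claim about the iteration. Theorems 1 and 2 give the last assertion. ∎

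## IV. Conclusion

On one mixed edge of at least three affine operations, with weight decay and slow architecture updates, convergence on all data extends from RARTS exactly to the balanced schemes among those of nonzero total loss weight. Every other such scheme can approximate arbitrary dynamics. So can DARTS with any finite positive unrolling depth, even with identical training and validation data. Hence DARTS admits no general convergence theorem of the kind proved for RARTS.

The constructed data depend on the method, including its unrolling depth, so the results are consistent with bias bounds that decay in $K$ on a fixed problem [4]. Convergence of a balanced scheme does not imply that its limit solves the bilevel problem. We have not treated momentum, adaptive steps or minibatch noise. It remains open how many samples are needed to approximate a given flow.
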